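\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathsf{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\wX}{\widetilde{\mathsf{X}}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\wY}{\widetilde{\mathsf{Y}}}
\newcommand{\Hist}{\mathsf{H}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\T}{\mathbin{\mathsf{T}}}
\newcommand{\GpLTL}{\mathsf{G(pLTL)}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Or}{\mathrm{or}}
\newcommand{\SigE}{\Sigma_2^{\mathrm{EXP}}}
\newcommand{\PiE}{\Pi_2^{\mathrm{EXP}}}

\title{The Limits of Trace-Checking on Template Fragments of LTL}
\author{Claude}
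\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety formula of Linear Temporal Logic (LTL) is \emph{intentionally safe} if evaluating it on a finite trace reveals every bad prefix. Brunello, Geatti, Montanari, and Saccomanno showed that such formulas can be monitored by trace-checking, with no automaton. They asked for syntactic fragments of LTL, over infinite words, that contain only such formulas.

We determine how far this approach can go for \emph{template fragments}, whose formulas are the conjunctions of instances of given safety templates. An instance replaces the variables of a template by propositional formulas, over any number of atoms, with connectives in a set $B\subseteq\{\neg,\wedge,\vee\}$. We characterize the template fragments that contain only intentionally safe formulas. For finitely many templates and $|B|\ge2$, we obtain a dichotomy: either the templates can be rewritten so that trace-checking detects all bad prefixes throughout the fragment, or detecting them is coNP-hard.

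We then consider the problem of deciding whether finitely many given templates generate only intentionally safe formulas. It is undecidable if $B\subseteq\{\neg\}$, co-2NEXPTIME-complete if $B$ is $\{\wedge\}$ or $\{\vee\}$, and $\PiE$-complete if $|B|\ge2$. The lower bounds hold for a single template $\G(\psi)$ with $\psi$ pure past, although each individual formula of such a fragment can be tested in PSPACE.
\end{abstract}

\section{Introduction}

A \emph{monitor} observes the execution of a system and reports when a specification can no longer be met. For a \emph{safety} property, every violating execution has a \emph{bad prefix}, that is, a finite prefix with no satisfying continuation. The monitor has to recognize these prefixes. If the specification is written in Linear Temporal Logic (LTL), an automaton for them may be doubly exponential \citep{KV01}, and recognizing a given one is PSPACE-complete \citep{BKV13}.

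\citet{BGMS26} proposed to avoid these costs by \emph{trace-checking}: the formula is evaluated directly on the observed trace, in polynomial time. This finds all bad prefixes of the formulas that \citet{KV01} call \emph{intentionally safe}. Brunello et al.\ study the fragment $\GpLTL$ of formulas $\G(\psi)$ with $\psi$ pure past. On finite words, all its formulas are intentionally safe. On infinite words some are not, and a given formula can be tested in PSPACE. They leave open the problem of finding syntactic fragments of LTL for which no test is needed.

In practice, a specification language is often given by a library of \emph{templates}, such as the patterns of \citet{DAC99}. The user fills in the variables of the templates and takes the conjunction of the resulting requirements. Conjunction is where trace-checking can fail. For example, $\G(\Y p\to q)$ and $\G(\neg q)$ are both intentionally safe. The trace $\langle\{p\}\rangle$ is a bad prefix of their conjunction, but neither formula has failed on it yet. Such conflicts are familiar in supervisory control \citep{WR88} and in process monitoring, where they are detected for one specification at a time, by automata \citep{DDMM22} or by satisfiability checks \citep{WKMM26}.

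Here we ask when a library excludes conflicts in \emph{all} the specifications that can be written with it. We call a fragment \emph{intentional} if all its formulas are intentionally safe. The answer depends on the set $B\subseteq\{\neg,\wedge,\vee\}$ of connectives that may be used to fill in the variables. We work over infinite words, with no bound on the number of atoms, and prove three results.

First, we characterize the intentional template fragments (Theorem~\ref{th:char}). A fragment is intentional exactly when its templates share a \emph{default}: a rule that picks the next value of a proposition from the history of that proposition alone, commutes with the connectives in $B$, and never causes a failure. If all connectives are allowed, a default can only repeat an earlier letter of the trace.

Second, we show that intentional safety is also necessary for efficient monitoring, for finite libraries and $|B|\ge2$, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:dich}). Either the templates have equivalent forms that generate an intentional fragment, or recognizing bad prefixes is coNP-hard. Thus no polynomial-time method covers more of these fragments than trace-checking does.

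Third, we determine the complexity of recognizing the intentional fragments (Theorem~\ref{th:main} and Table~\ref{tab:main}). This is our main result. Already for one $\GpLTL$ template with two variables, filled in with atoms, the problem is undecidable. Hence the PSPACE test of Brunello et al.\ cannot be lifted from formulas to fragments. Binary connectives restore decidability, at two different levels of complexity.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Connectives $B$ & Possible defaults & Complete for\\
\hline
$\emptyset$ & all functions & $\Pi^0_1$ (undecidable)\\
$\{\neg\}$ & self-dual functions & $\Pi^0_1$ (undecidable)\\
$\{\vee\}$ & disjunctions, constants & co-2NEXPTIME\\
$\{\wedge\}$ & conjunctions, constants & co-2NEXPTIME\\
$\{\wedge,\vee\}$ & projections, constants & $\PiE$\\
$\neg$ and at least one of $\wedge,\vee$ & projections & $\PiE$\\
\hline
\end{tabular}
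\caption{Deciding whether a finite library generates an intentional fragment.}
\label{tab:main}
\end{table}

Several tools come from other areas. Defaults play the role that polymorphisms play in constraint satisfaction, and the proof of Theorem~\ref{th:char} adapts the indicator construction of \citet{JCG97}. The undecidability proof describes the configuration graph of a Turing machine by finite-state means, as is usual for automatic structures. The closest results there are K\"ocher's undecidability of colourability with a fixed number of colours, reported by \citet{BFM23}, and the dichotomy of \citet{CM26}. The other two lower bounds encode assignments by residues modulo primes. This idea is due to \citet{SM73} and was used for the exponential hierarchy by \citet{Haa14}. The closest use of it is by \citet{GLRSS20}, who prove that it is NEXPTIME-complete whether an automaton accepts all words of some length. None of these works concerns monitoring.

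Section~\ref{sec:back} fixes the notation. Section~\ref{sec:frag} presents the characterization and the dichotomy, and Section~\ref{sec:rec} the complexity results. Section~\ref{sec:conc} lists the questions that remain. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:back}

\subsection{Linear Temporal Logic}

We use the syntax of \citet{BGMS26}. Formulas are built from literals with $\wedge$, $\vee$, the future modalities $\X,\wX,\U,\R$, and the past modalities $\Y,\wY,\Since,\T$. Atoms come from an infinite supply. A formula is evaluated on nonempty words $\sigma=\sigma_0\sigma_1\cdots$ over $2^{AP}$, for a finite set $AP$ containing its atoms. The temporal clauses are:
\begin{itemize}
\item $\sigma,i\models\X\phi$ iff $i+1<|\sigma|$ and $\sigma,i+1\models\phi$;
\item $\sigma,i\models\Y\phi$ iff $i>0$ and $\sigma,i-1\models\phi$;
\item $\sigma,i\models\phi_1\U\phi_2$ iff $\phi_2$ holds at some $j\ge i$ and $\phi_1$ holds on $[i,j)$;
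\item $\sigma,i\models\phi_1\Since\phi_2$ iff $\phi_2$ holds at some $j\le i$ and $\phi_1$ holds on $(j,i]$.
\end{itemize}
The modalities $\wX,\wY,\R,\T$ are the respective duals. We write $\neg\phi$ for the negation normal form of the negation of $\phi$, and use $\to$ accordingly. As usual, $\G\phi:=\bot\R\phi$ and $\Hist\phi:=\bot\T\phi$. A \emph{model} is an \emph{infinite} word that satisfies the formula at position $0$. Two formulas are \emph{equivalent} if they have the same models.

A formula is \emph{pure past} if it has no future modality, and $\GpLTL$ is the set of formulas $\G(\psi)$ with $\psi$ pure past. Every first-order definable language of nonempty finite words is, effectively, the set of words that satisfy some pure past formula at their last position \citep{Kam68,DDFR20}.

\subsection{Safety properties and trace-checking}

A nonempty finite word is a \emph{bad prefix} of $\phi$ if it is not a prefix of a model. The formula is \emph{safe} if every infinite word that is not a model has a bad prefix. Every safe formula is equivalent to a $\GpLTL$ formula \citep{CMP92}.

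A nonempty finite word is \emph{informative} for a formula if it satisfies the formula at position $0$ when every $\wX$ is read as $\X$ and every $\phi_1\R\phi_2$ as $\phi_2\U(\phi_1\wedge\phi_2)$. We say that $\sigma$ \emph{passes} $\phi$ if it is not informative for $\neg\phi$, and that it \emph{fails} $\phi$ otherwise. \emph{Trace-checking} decides which is the case, in time $O(|\sigma|\cdot|\phi|)$ \citep{BGMS26}.

\begin{definition}[\citealp{KV01}]
A safe formula is \emph{intentionally safe} if every bad prefix of it fails it.
\end{definition}

We use the following standard facts.

\begin{proposition}
\label{prop:basic}
\begin{enumerate}
\item[(a)] A word passes $\phi\wedge\phi'$ iff it passes both conjuncts. For pure past $\psi$, it passes $\G(\psi)$ iff $\psi$ holds at all its positions.
\item[(b)] Every nonempty finite prefix of a model of $\phi$ passes $\phi$.
\item[(c)] A formula without $\U$ is safe. It is intentionally safe iff every passing word has a passing extension by one letter.
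\end{enumerate}
\end{proposition}

We only treat safety. Negation turns each of our results into one about intentionally cosafe formulas, good prefixes, and disjunctions of instances.

\subsection{Automata and complexity classes}

We write DFA and NFA for deterministic and nondeterministic finite automata. A \emph{succinct NFA} has bit vectors as states and letters. Its initial states, transitions, and final states are given by three Boolean circuits.

The class $\Pi^0_1$ consists of the complements of recursively enumerable sets, and 2NEXPTIME is nondeterministic time $2^{2^{\mathrm{poly}(n)}}$. A language is in $\SigE$ if it is accepted in time $2^{\mathrm{poly}(n)}$ by an alternating machine whose existential moves precede its universal ones. The complements of these languages form $\PiE$. Hardness refers to many-one reductions, computable for $\Pi^0_1$ and polynomial-time otherwise.

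\section{Automata-less monitoring of template fragments}
\label{sec:frag}

\subsection{Templates and defaults}

\begin{definition}[Template fragments]
A \emph{template} is a formula $\phi(x_1,\dots,x_k)$ without $\U$, whose atoms we call \emph{variables}. A \emph{library} $\Gamma$ is a set of templates. Let $B\subseteq\{\neg,\wedge,\vee\}$. A \emph{$B$-instance} $\phi[\beta_1,\dots,\beta_k]$ replaces each $x_j$ by a propositional formula $\beta_j$ built from atoms with connectives in $B$. The \emph{fragment} $\Gamma[B]$ consists of the finite conjunctions of $B$-instances of templates in $\Gamma$. It is \emph{intentional} if all its formulas are intentionally safe.
\end{definition}

Excluding $\U$ loses nothing. Replacing each $\phi_1\U\phi_2$ by $\phi_2\R(\phi_1\vee\phi_2)$ does not change the passing words, so it turns an intentionally safe formula into an equivalent intentionally safe template. Since libraries may be infinite, every set of templates closed under conjunction and $B$-substitution has the form $\Gamma[B]$.

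The \emph{history} $\sigma(\beta)\in\{0,1\}^n$ of a propositional formula $\beta$ on a word $\sigma$ of length $n$ is its sequence of truth values. We identify a word over $x_1,\dots,x_k$ with the tuple of the histories of these variables. Then
\begin{equation}
\label{eq:subst}
\sigma\text{ passes }\phi[\beta_1,\dots,\beta_k]
\iff
(\sigma(\beta_1),\dots,\sigma(\beta_k))\text{ passes }\phi,
\end{equation}
and the same holds for infinite words and models.

\begin{definition}[Defaults]
Let $n\ge1$. A function $s:\{0,1\}^n\to\{0,1\}$ is a \emph{default of length $n$} for $\Gamma$ if, whenever a word $(h_1,\dots,h_k)$ of length $n$ passes a template of $\Gamma$, so does its extension $(h_1\cdot s(h_1),\dots,h_k\cdot s(h_k))$. It is a \emph{$B$-default} if it also commutes with each connective in $B$, applied bitwise to histories.
\end{definition}

The functions that commute with $B$ are listed in Table~\ref{tab:main}. To check the list, let $e_i:=0^i10^{n-1-i}$, let $\pi_i(h)$ be bit $i$ of $h$, and let $\Or_I(h):=\bigvee_{i\in I}\pi_i(h)$ for $I\subseteq\{0,\dots,n-1\}$. Suppose that $s$ commutes with $\vee$. If $s(0^n)=1$, then $s$ is the constant $1$. Otherwise $s=\Or_I$ for $I=\{i: s(e_i)=1\}$. The function $\Or_I$ commutes with $\wedge$ iff $|I|\le1$, and constants do not commute with $\neg$. The remaining cases follow by duality and De Morgan's laws.

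\begin{theorem}
\label{th:char}
For every library $\Gamma$ and every $B\subseteq\{\neg,\wedge,\vee\}$, the fragment $\Gamma[B]$ is intentional iff $\Gamma$ has a $B$-default of every length $n\ge1$.
\end{theorem}

Intuitively, a default lets all conjuncts agree on a next letter. Conversely, one trace can display all $2^n$ histories at once, and a letter that continues it for all relevant instances defines a default.

\paragraph{Examples.}
At length $1$, the template $\G(\Y x\to y)$ forces $s(0)=1$, while $\G(\neg x)$ forces $s(0)=0$. This is the conflict from the introduction.

The template $\G(\Y x\to\neg x)$ has the constant $0$ and the self-dual function $\neg\pi_{n-1}$ as defaults. At length $1$, the only projection is not a default. Its fragment is therefore intentional unless $B$ contains both $\neg$ and a binary connective.

If a pure past formula $\psi$ contains neither $\Y$ nor $\wY$, then repeating the last letter of a word does not change the truth value of $\psi$ at the end. So $\pi_{n-1}$ is a default for the library of all such $\G(\psi)$, and its fragment is intentional for every $B$.

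\subsection{A dichotomy for monitoring}

For a fixed finite library $\Gamma$, let $\Mon(\Gamma,B)$ be the following problem. Given $\Phi\in\Gamma[B]$, as a list of templates and substitutions, and a nonempty finite word $\sigma$, decide whether $\sigma$ is a bad prefix of $\Phi$.

A fragment may fail to be intentional merely because a template is badly written. This can be repaired once for the whole library.

\begin{proposition}
\label{prop:sharp}
Every template $\phi$ is equivalent to an intentionally safe template $\phi^\sharp\in\GpLTL$ over the same variables.
\end{proposition}

Let $\Gamma^\sharp:=\{\phi^\sharp:\phi\in\Gamma\}$. When $|B|\ge2$, any conflict that survives this repair makes monitoring hard.

\begin{theorem}
\label{th:dich}
Let $\Gamma$ be a finite library and let $|B|\ge2$. If $\Gamma^\sharp[B]$ is intentional, then $\Mon(\Gamma,B)$ is solved by trace-checking in time $O(|\sigma|\cdot|\Phi|)$. Otherwise $\Mon(\Gamma,B)$ is coNP-hard, even for traces of one fixed length.
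\end{theorem}

The assumption $|B|\ge2$ is needed, unless $\mathrm{P}=\mathrm{NP}$. The templates $\X x$ and $\X\neg x$ are intentionally safe and conflict with each other. For $|B|\le1$, monitoring their fragment amounts to Horn or dual-Horn satisfiability, which is polynomial.

\section{Recognizing intentional fragments}
\label{sec:rec}

Let $\Int(B)$ be the problem of deciding, given a finite library $\Gamma$, whether $\Gamma[B]$ is intentional. The number of variables of the templates is not bounded.

\begin{theorem}
\label{th:main}
The problem $\Int(B)$ is
\begin{enumerate}
\item[(i)] $\Pi^0_1$-complete if $B\subseteq\{\neg\}$;
\item[(ii)] co-2NEXPTIME-complete if $B=\{\wedge\}$ or $B=\{\vee\}$;
\item[(iii)] $\PiE$-complete if $|B|\ge2$.
\end{enumerate}
All lower bounds hold for a single intentionally safe $\GpLTL$ template. In case (i), two variables suffice.
\end{theorem}

We call a length $n\ge1$ \emph{blocked} if $\Gamma$ has no $B$-default of that length. By Theorem~\ref{th:char}, the complement of $\Int(B)$ asks whether some length is blocked. Negating all variables in the templates replaces each default $s$ by its dual $h\mapsto\neg s(\neg h)$. So in case (ii) it suffices to treat $B=\{\vee\}$.

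\subsection{Undecidability for atoms and literals}

Whether a given length is blocked can be decided by finite search, so $\Int(B)\in\Pi^0_1$. For hardness, we let the history of an atom spell out a configuration of a Turing machine $M$. Each instance of the template checks one move, and a conjunction can check a computation of any length. The template is
\begin{equation}
\label{eq:tm}
\begin{aligned}
\phi_M(x,y):=\G\big(\,&(\Y\,\mathit{init}(x)\to x)\wedge(\Y\,\mathit{step}(x,y)\to(x\to y))\\
&\wedge(\Y\,\mathit{halt}(x)\to\neg x)\,\big).
\end{aligned}
\end{equation}
The pure past formulas $\mathit{init}$ and $\mathit{halt}$ say that the history of $x$ encodes an initial or a halting configuration. The formula $\mathit{step}$ says that the histories of $x$ and $y$ encode consecutive configurations.

\begin{lemma}
\label{lem:tm}
From a deterministic Turing machine $M$ one can compute an intentionally safe template $\phi_M$ of the form~\eqref{eq:tm} such that, for $B\subseteq\{\neg\}$, the fragment $\{\phi_M\}[B]$ is intentional iff $M$ does not halt on the blank tape.
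\end{lemma}

This proves case (i). In particular, no recursively enumerable system of sound criteria certifies all intentional fragments of this kind. A variant of the template shows that the difficulty is not specific to trace-checking.

\begin{corollary}
\label{cor:gap}
Let $B\subseteq\{\neg\}$. If $\mathrm{P}\ne\mathrm{NP}$, it is undecidable whether $\Mon(\{\phi\},B)$ is in $\mathrm{P}$, given a $\GpLTL$ template $\phi$ with four variables.
\end{corollary}

\subsection{Upper bounds for binary connectives}

If $\vee$ is available, a default other than the constant $1$ is described by a set $I$ of positions. An automaton of exponential size can read $I$ and guess a word on which $\Or_I$ causes a failure. This makes the problem decidable.

\begin{lemma}
\label{lem:upper}
$\Int(\{\vee\})$ is in co-2NEXPTIME. If $|B|\ge2$, then $\Int(B)$ is in $\PiE$.
\end{lemma}

\subsection{Lower bounds for binary connectives}

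Both lower bounds use templates that impose a prescribed constraint on the default.

\begin{lemma}
\label{lem:prog}
Let $\mathcal A$ be a succinct NFA over $\{0,1\}^r$ and let $C(x_1,\dots,x_r)$ be a satisfiable propositional formula. One can build in polynomial time a satisfiable, intentionally safe $\GpLTL$ template $[\mathcal A\Rightarrow C]$ with the following property. A function $s$ is a default of length $n$ for it iff $C(s(h_1),\dots,s(h_r))$ holds for every word $(h_1,\dots,h_r)$ of length $n$ accepted by $\mathcal A$.
\end{lemma}

Several satisfiable, intentionally safe templates $\G(\psi_j)$ can be \emph{merged}: rename their variables apart and take $\G(\bigwedge_j\psi_j)$. The result is intentionally safe, because the components can be extended independently. Each component has passing words of every length, so the defaults of the result are exactly the common defaults of the components.

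\paragraph{At least two connectives.}
Let $\mathcal A$ accept only words in $0^*10^*$, and let $\phi_{\mathcal A}$ be the merge of
\[
[\mathcal A\Rightarrow\neg x],\qquad \G(y),\qquad \G(\neg z).
\]
The last two templates admit all projections as defaults and together exclude both constants. The first admits $\pi_i$ iff $\mathcal A$ rejects $e_i$. Hence, for $|B|\ge2$, the length $n$ is blocked iff $\mathcal A$ accepts all of $e_0,\dots,e_{n-1}$. The next lemma therefore completes case (iii).

\begin{lemma}
\label{lem:sigma}
The following problem is $\SigE$-hard. Given a succinct NFA that accepts only words in $0^*10^*$, decide whether there is $n\ge1$ such that it accepts $0^i10^{n-1-i}$ for all $i<n$.
\end{lemma}

Intuitively, the length of the trace makes an existential choice, and the position of the repeated letter makes a universal one. The same templates show that a conflict may require very many requirements.

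\begin{proposition}
\label{prop:many}
Let $|B|\ge2$. For every $k\ge3$ there is a $\GpLTL$ template of size polynomial in $k$ whose fragment is not intentional, although every conjunction of fewer than $2^{2^k}$ of its $B$-instances is intentionally safe.
\end{proposition}

\paragraph{One binary connective.}
For $B=\{\vee\}$, the set $I$ of a default $\Or_I$ can store a whole computation. A \emph{row system} consists of a number $S\ge1$, written in binary, and DFAs $\mathit{First}$, $\mathit{Next}$, $\mathit{Last}$ over alphabets $\Delta$, $\Delta\times\Delta$, $\Delta$. A \emph{table of height $t$} is a sequence $r_0,\dots,r_t\in\Delta^S$ such that $\mathit{First}$ accepts $r_0$, $\mathit{Next}$ accepts each pair $(r_{j-1},r_j)$ read in parallel, and $\mathit{Last}$ accepts $r_t$.

\begin{lemma}
\label{lem:rows}
It is 2NEXPTIME-hard to decide, given a row system, whether there is $t\ge1$ for which it has no table of height $t$.
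\end{lemma}

\begin{lemma}
\label{lem:rowtemp}
From a row system one can compute in polynomial time a number $W\ge1$ and an intentionally safe $\GpLTL$ template whose blocked lengths, for $B=\{\vee\}$, are exactly the numbers $tW$ such that $t\ge1$ and there is no table of height $t$.
\end{lemma}

These two lemmas give the lower bound in case (ii), and Theorem~\ref{th:main} follows.

\section{Conclusions and Future Work}
\label{sec:conc}

We characterized the intentional fragments of LTL that are closed under conjunction and substitution. For finite libraries and at least two connectives, trace-checking suitably rewritten templates covers every fragment whose bad prefixes can be recognized in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. Recognizing the intentional fragments is undecidable, co-2NEXPTIME-complete, or $\PiE$-complete, according to the connectives. For $\GpLTL$ templates, this hardness is due entirely to the infinite-word semantics: on finite words all these fragments are intentional, by the result of \citet{BGMS26}.

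Three questions remain. Our lower bounds in cases (ii) and (iii) use templates with unboundedly many variables, and we have not determined the complexity for a fixed number. On the hard side of Theorem~\ref{th:dich}, we have not classified the libraries between coNP and PSPACE. Finally, our results do not cover fragments that restrict conjunction or bound the number of atoms.

\appendix

\section{Proofs of theorems}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Item (a) is immediate from the definitions. If $\sigma$ is informative for a formula, then every infinite extension of $\sigma$ satisfies it \citep[proof of Theorem~1]{BGMS26}. This gives (b).

For (c), let $\phi$ have no $\U$, so that $\neg\phi$ has no $\R$. Suppose that a formula without $\R$ holds at position $i$ of an infinite word. Then it holds at $i$, in the informative reading, on all sufficiently long prefixes. This follows by induction, because the truth of such a formula is witnessed by the truth of its immediate subformulas at finitely many positions. Hence
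\begin{equation}
\label{eq:long}
\text{all sufficiently long prefixes of a non-model fail $\phi$.}
\end{equation}
These prefixes are bad by (b), so $\phi$ is safe.

If $\phi$ is intentionally safe, a passing word is a prefix of a model, and the next prefix of that model passes by (b). Conversely, suppose that passing words always have passing one-letter extensions. Iterating from a passing word gives an infinite word, which is a model by~\eqref{eq:long}. So no passing word is bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Suppose that $\Gamma$ has a $B$-default of every length. Let $\sigma$ pass $\Phi\in\Gamma[B]$, and let $s$ be a $B$-default of length $|\sigma|$. Define the letter $a:=\{p: s(\sigma(p))=1\}$. Since $s$ commutes with $B$, every formula $\beta$ built with $B$ has the value $s(\sigma(\beta))$ on $a$. By~\eqref{eq:subst}, the word $\sigma a$ passes every conjunct of $\Phi$. Thus $\Phi$ is intentionally safe by Proposition~\ref{prop:basic}.

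For the converse, fix $n\ge1$. We construct a word $\sigma$ of length $n$ and formulas $\beta_h$ built with $B$, one for each $h\in\{0,1\}^n$, such that:
\begin{enumerate}
\item[(1)] $\sigma(\beta_h)=h$;
\item[(2)] for every letter $a$, the function $s_a$ that maps $h$ to the value of $\beta_h$ on $a$ commutes with $B$.
\end{enumerate}

\underline{Case $B=\emptyset$.} Take an atom $p_h$ with history $h$ for each $h$, and let $\beta_h:=p_h$.

\underline{Case $B=\{\neg\}$.} With the same atoms, let $\beta_h:=p_h$ if $h$ begins with $1$, and $\beta_h:=\neg p_{\neg h}$ otherwise. Then $\beta_{\neg h}$ is equivalent to $\neg\beta_h$.

\underline{Case $B=\{\vee\}$.} Take atoms $p_0,\dots,p_{n-1},q$ with histories $e_0,\dots,e_{n-1},0^n$, and let
\[
\beta_h:=q\vee\bigvee_{i:\,\pi_i(h)=1}p_i .
\]
Each $s_a$ is the constant $1$ or some $\Or_I$. The case $B=\{\wedge\}$ is dual.

\underline{Case $B=\{\wedge,\vee\}$.} Add the disjunct $\bigvee_{i<j}(p_i\wedge p_j)$ to the preceding formula. Now each $s_a$ is a constant or a projection.

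\underline{Remaining cases.} Here $B$ expresses every Boolean function. With the same atoms, let $\eta_i$ say that $i$ is the least index with $p_i$ true, where this index is taken to be $n-1$ if there is none. Let $\beta_h:=\bigvee_{i:\,\pi_i(h)=1}\eta_i$. Every letter satisfies exactly one $\eta_i$, so each $s_a$ is a projection.

Property (1) holds in each case by inspection. Now assume that there is no $B$-default of length $n$. For each of the finitely many functions $s$ that commute with $B$, choose a template $\phi_s\in\Gamma$ and a passing word $(h_{s,1},\dots,h_{s,k_s})$ of length $n$ whose extension by $s$ fails. Put
\begin{equation}
\label{eq:witness}
\Phi:=\bigwedge_s\phi_s[\beta_{h_{s,1}},\dots,\beta_{h_{s,k_s}}].
\end{equation}
By (1), $\sigma$ passes $\Phi$. By (2), for every letter $a$ there is a conjunct with index $s_a$, and $\sigma a$ fails it. So $\Phi$ is not intentionally safe.
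\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The template $\phi$ is safe, hence equivalent to some $\G(\psi)\in\GpLTL$ over the same variables. Consider the truth values of the subformulas of $\Hist\psi$ at the last position of a word $\sigma$. Together with a continuation of $\sigma$, they determine the values at all later positions. They therefore determine whether $\sigma$ is a bad prefix. So some Boolean combination $\psi^\sharp$ of these subformulas holds at the last position of $\sigma$ iff $\sigma$ is not bad.

Let $\phi^\sharp:=\G(\psi^\sharp)$. Its models are the infinite words with no bad prefix for $\phi$, which are the models of $\phi$. Every bad prefix fails it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
Replacing each template $\phi$ by $\phi^\sharp$ in a formula of $\Gamma[B]$ gives an equivalent formula. As $\Gamma$ is fixed, the size changes by at most a constant factor. If $\Gamma^\sharp[B]$ is intentional, the bad prefixes are exactly the words that fail the new formula. This proves the first claim.

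Otherwise, take $\sigma$ and $\Phi$ as in~\eqref{eq:witness}, for the library $\Gamma^\sharp$. They depend only on $\Gamma$ and $B$. We reduce from the unsatisfiability of a propositional formula $\chi$, whose atoms we take to be fresh. By the preceding paragraph, it suffices to output a formula of $\Gamma^\sharp[B]$.

\underline{Case $\neg\in B$.} Take further fresh atoms $g$ and $f_{s,j}$, and let $\gamma:=g\wedge\chi$. Obtain $\Phi'$ by replacing argument $j$ of conjunct $s$ with
\[
\beta'_{s,j}:=(\gamma\wedge f_{s,j})\vee(\neg\gamma\wedge\beta_{h_{s,j}}).
\]
De Morgan's laws express this with $B$ in linear size. Let $\sigma'$ be $\sigma$ with all fresh atoms false. Then $\sigma'(\beta'_{s,j})=h_{s,j}$.

If $\chi$ is unsatisfiable, each $\beta'_{s,j}$ is equivalent to $\beta_{h_{s,j}}$. Every one-letter extension of $\sigma'$ then fails $\Phi'$, so $\sigma'$ is bad.

Suppose that $\chi$ is satisfiable. The word $(h_{s,1},\dots,h_{s,k_s})$ passes the intentionally safe template $\phi_s$, so it extends to a model $w_s$. Continue $\sigma'$ by making $\gamma$ true forever and letting $f_{s,j}$ follow variable $j$ of $w_s$. This is a model of $\Phi'$, so $\sigma'$ is not bad.

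\underline{Case $B=\{\wedge,\vee\}$.} Write $\beta'_{s,j}$ in negation normal form. For each atom $z$ of $\gamma$, replace $\neg z$ by a fresh atom $\bar z$ that is true throughout $\sigma'$. Call the result $\beta''_{s,j}$, and use the argument
\[
\bigvee_z(z\wedge\bar z)\ \vee\ \Big(\bigwedge_z(z\vee\bar z)\wedge\beta''_{s,j}\Big).
\]
On letters in which each $\bar z$ is opposite to $z$, it has the value of $\beta'_{s,j}$. On any other letter, all arguments of all conjuncts take one common value $c$. Appending such a letter to $\sigma'$ fails the conjunct indexed by the constant function $c$. Both directions of the preceding argument therefore carry over.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tm}]
We may assume that $M$ has one tape, never moves left of its first cell, and stops exactly in a halting state that differs from its initial state. A \emph{configuration of width $m$} is a sequence of $m$ cells, exactly one of which carries the state, followed by an end marker. It is \emph{initial} if all cells are blank and the first carries the initial state. Write $C\vdash C'$ if the two configurations have the same width and $C'$ follows from $C$ by one move.

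Number the possible symbols from $1$ to $g$, and encode symbol $j$ by the block $110^j10^{g+1-j}$. All blocks have equal length, and the factor $11$ occurs exactly at the start of a block. So first-order logic can locate the blocks and read their symbols. A move changes only the cells next to or under the head. Hence the codes of initial configurations, the codes of halting configurations, and the pairs of codes with $C\vdash C'$ form three first-order definable languages. Let $\mathit{init}$, $\mathit{halt}$, and $\mathit{step}$ be pure past formulas for them.

Any word that passes $\phi_M$ can be extended: make $y$ true, and make $x$ true iff $\mathit{init}(x)$ held at the last position. Thus $\phi_M$ is intentionally safe.

We claim that $s$ is a default of length $n$ iff, on codes of length $n$,
\begin{equation}
\label{eq:reach}
\begin{gathered}
s(C)=1\text{ for initial }C,\qquad s(C)=0\text{ for halting }C,\\
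s(C)\le s(C')\text{ whenever }C\vdash C'.
\end{gathered}
\end{equation}
These conditions make the body of~\eqref{eq:tm} true at the new position, so they are sufficient. For necessity, note that no code is a proper prefix of another, because of the end marker. If $h$ is a code, all three premises in~\eqref{eq:tm} are thus false at every position of $(h,h')$, whatever $h'$ is. So $(h,h')$ passes, and a default must extend it correctly.

If $M$ halts, its computation fits in some width, and~\eqref{eq:reach} is contradictory at the corresponding length. Suppose that $M$ does not halt. For $h$ beginning with $1$, let $s(h)=1$ iff $h$ encodes a configuration reachable by $\vdash$ from an initial one. For $h$ beginning with $0$, let $s(h):=\neg s(\neg h)$. All codes begin with $1$, so $s$ satisfies~\eqref{eq:reach}, and it commutes with $\neg$. Theorem~\ref{th:char} gives the claim.
\end{proof}

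\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Obtain $\phi(x,y,z,w)$ from~\eqref{eq:tm} by replacing the last conjunct with
\[
\Y\,\mathit{halt}(x)\to\big(x\to\text{``exactly one of $y,z,w$''}\big).
\]
If $M$ does not halt, the functions $s$ defined above are still defaults, since they vanish on halting configurations. Then $\Mon(\{\phi\},B)$ is in P by trace-checking.

Suppose that $M$ halts, with computation $C_0\vdash\dots\vdash C_t$, where $t\ge1$ and the codes have length $n$. We reduce from the complement of positive one-in-three satisfiability, which is coNP-complete \citep{Sch78}. Let $\sigma$ give the code of $C_i$ as history to an atom $c_i$. Let it give the history $0^n$ to an atom $d$ and to all variables of the input clauses. Take the conjunction of $\phi[c_i,c_{i+1},d,d]$ for $i<t$ and of $\phi[c_t,u,u',u'']$ for each clause $\{u,u',u''\}$.

On any continuation of $\sigma$, the premises can be true only at position $n$. There the conjunction requires exactly that all $c_i$ are true and that each clause has exactly one true variable. So $\sigma$ is bad iff the input has no solution, and $\Mon(\{\phi\},B)$ is coNP-hard. If $\mathrm P\ne\mathrm{NP}$, this problem is therefore in P iff $M$ does not halt.
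\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $m$ be the total size of $\Gamma$. For each $\phi\in\Gamma$, both the passing words and the failing words are recognized by NFAs constructible in time $2^{O(m)}$. Such an automaton guesses which subformulas of $\neg\phi$ hold at each position in the informative reading. It checks the one-step expansion laws of the modalities and the conditions at both ends of the word. On a finite word these constraints have a unique solution, by induction on subformulas.

By a quotient and a product, for each letter $b$ the language
\[
K_{\phi,b}:=\{u : u\text{ passes }\phi\text{ and }ub\text{ fails }\phi\}
\]
has an NFA of size $2^{O(m)}$. We build two further NFAs of size $2^{O(m)}$ over $\{0,1\}$.
\begin{itemize}
\item $\mathcal N$ reads the characteristic vector of a set $I$. It guesses $\phi$, $b$, and, letter by letter, a word $u\in K_{\phi,b}$. It checks that $b$ is the bitwise disjunction of the letters $u_i$ with $i\in I$. It accepts iff $\Or_I$ is not a default.
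\item $\mathcal N'$ accepts $0^n$ iff the constant $1$ is not a default of length $n$. It works in the same way, with $b$ fixed to the letter in which all variables are true.
\end{itemize}

\underline{Case $B=\{\vee\}$.} Complement $\mathcal N$, and complement $\mathcal N'$ within $0^*$, by the subset construction. Take the union, identify the two input letters, and add the empty word. The resulting unary NFA has $2^{2^{O(m)}}$ states and rejects exactly the blocked lengths. Non-universality of unary NFAs is in NP \citep{SM73}. Hence the existence of a blocked length is in 2NEXPTIME.

\underline{Case $|B|\ge2$.} Let $A_0,A_1$ be the Boolean transition matrices of the disjoint union of $\mathcal N$ and $\mathcal N'$, of dimension $D=2^{O(m)}$. The matrix $A_0^iA_1A_0^{n-1-i}$ determines whether $\pi_i$ is a default of length $n$. The matrix $A_0^n$ does so for the two constants.

By the pigeonhole principle, there are $t\ge0$ and $d\ge1$ with $t+d\le2^{D^2}$ and $A_0^{t+d}=A_0^t$. We claim that if $n>2t+d$ is blocked, then so is $n-d$. Indeed, $A_0^{n-d}=A_0^n$. Moreover, if $i+j=n-d-1$, then one of $i,j$ is at least $t$. Increasing it by $d$ gives a pair with sum $n-1$ and leaves $A_0^iA_1A_0^j$ unchanged.

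So the least blocked length, if there is one, has $O(D^2)$ bits. An alternating machine guesses $n$, chooses $i<n$ universally, and checks by repeated squaring that $\pi_i$ is not a default. If $\neg\notin B$, it also checks the two constants. This takes time polynomial in $D$, so the existence of a blocked length is in $\SigE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Besides $x_1,\dots,x_r$, we use variables $q_j$ and $q'_j$ for the bits of the state before and after the current letter, one variable for each gate of the three circuits, and a variable $\mathit{end}$. The circuits are evaluated on $q$, on $(q,x,q')$, and on $q'$, respectively. Let $\mathit{ok}$ be the propositional formula saying that all gate variables have the correct values and that the transition circuit outputs $1$. Let $\mathit{ini}$ and $\mathit{fin}$ be the output gates of the other two circuits. Define
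\begin{align*}
\mathit{run}&:=\Hist\Big(\mathit{ok}\wedge(\wY\bot\to\mathit{ini})\wedge\bigwedge_j\big((\Y q'_j\to q_j)\wedge(\Y\neg q'_j\to\neg q_j)\big)\Big),\\
\mathit{acc}&:=\mathit{run}\wedge\mathit{fin}\wedge\mathit{end}\wedge\wY\Hist\neg\mathit{end},\\
[\mathcal A\Rightarrow C]&:=\G(\Y\,\mathit{acc}\to C).
\end{align*}
The template has polynomial size. It is satisfied if $\mathit{end}$ is always false. It is intentionally safe, since any letter satisfying $C$ extends any passing word.

If $\mathit{acc}$ holds at the last position of a word, then $\mathcal A$ accepts the histories of $x_1,\dots,x_r$. So the stated condition makes $s$ a default.

Conversely, let $\mathcal A$ accept $(h_1,\dots,h_r)$. Fill in the other variables according to an accepting run, with $\mathit{end}$ true only at the last position. Then $\mathit{acc}$ holds there and nowhere else. The word passes, and an extension by one letter passes only if that letter satisfies $C$. So every default satisfies the condition.
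\end{proof}

The next two hardness proofs use the same encoding. Let $P_v$ be the $v$-th prime. It has $O(\log(v+1))$ bits and can be computed in that much space by trial division. For a fixed $N$ and an integer $t$, let $\alpha(t)\in\{0,1\}^N$ be the assignment that makes variable $v$ true iff $P_v$ divides $t$. Put $Q:=P_1\cdots P_N$. By the Chinese remainder theorem, $\alpha$ takes all $2^N$ values on every interval of $Q$ consecutive integers. The \emph{primes of} a term or clause are the $P_v$ for the indices $v$ of its variables.

\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
Let $L\in\SigE$. Padding its words to exponential length gives a language in $\Sigma_2^p$. This language reduces in logarithmic space to the truth of sentences
\[
\exists X_1\dots X_N\ \forall Y_1\dots Y_N\ \theta(X,Y),
\]
with $\theta$ in disjunctive normal form and at most three literals per term \citep{Sto76,Wra76}. For an input $w$, we may add unused variables so that $N=2^{p(|w|)}$, for a fixed polynomial $p$. The terms of $\theta$ can be enumerated in space polynomial in $|w|$, by running the reduction and simulating the padding with a counter.

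For $0\le i<n$, define
\[
E(n,i)\iff
\begin{cases}
P_{N+1+i}\text{ divides }n&\text{if }i\le N,\\
\theta(\alpha(n),\alpha(i))\text{ is true}&\text{if }i>N.
\end{cases}
\]

\underline{Step 1: the arithmetic.} Suppose that $n\ge1$ and $E(n,i)$ holds for all $i<n$. From $E(n,0)$ we get $n\ge P_{N+1}>N$. So $n$ is divisible by all of $P_{N+1},\dots,P_{2N+1}$, and $n\ge2Q\ge Q+N+1$. The positions $N<i<n$ then include $Q$ consecutive integers. Hence $\theta(\alpha(n),Y)$ holds for all $Y$, and $w\in L$.

Conversely, let $w\in L$. By the Chinese remainder theorem, there are arbitrarily large multiples $n$ of $P_{N+1}\cdots P_{2N+1}$ such that $\alpha(n)$ is a witness for $X$. For these $n$, $E(n,i)$ holds for all $i<n$.

\underline{Step 2: the automaton.} Consider tuples $(\mu,a,b,c)$ with $0\le a,b<\mu\le2^\ell$ and $0\le c\le N+1$, where $\ell$ is polynomial in $|w|$ and $2^\ell\ge P_{2N+1}^3$. Call a tuple \emph{valid} if either
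\begin{itemize}
\item $c\le N$, $\mu=P_{N+1+c}$, and $a=0$; or
\item $c=N+1$, and some term of $\theta$ has all its primes dividing $\mu$ and is true under $(\alpha(a),\alpha(b))$.
\end{itemize}
Then $E(n,i)$ holds iff there is a valid tuple with
\begin{equation}
\label{eq:res}
n\equiv a\pmod\mu,\qquad i\equiv b\pmod\mu,\qquad \min(i,N+1)=c.
\end{equation}
Validity is decided by a deterministic machine in space polynomial in $|w|$. Let $T$ bound its running time on all tuples.

The automaton guesses a tuple in its initial state. It checks that its input has the form $0^i10^{n-1-i}$ and checks~\eqref{eq:res} with three counters. In parallel it runs the machine, one step per letter, keeping the final configuration once the machine halts. It accepts if all checks succeed and the machine has accepted. States have polynomially many bits, and the three circuits can be built in polynomial time.

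Acceptance implies $E(n,i)$, and the converse holds for $n\ge T$. By Step~1, the automaton accepts all of $e_0,\dots,e_{n-1}$ for some $n\ge1$ iff $w\in L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $K:=2^k$. Let $\mathcal A$ accept $0^i10^{n-1-i}$ iff $n\ge K$ and, in addition, $i\ge K$ or $i+1$ divides $n$. It guesses the divisor and uses counters of $O(k)$ bits, so $\phi_{\mathcal A}$ has size polynomial in $k$. The blocked lengths are the positive multiples of $\mathrm{lcm}(1,\dots,K)$, so the fragment is not intentional. This least common multiple is at least $2^K$ for $K\ge7$ \citep{Nai82}.

Let a word $\sigma$ of length $n$ pass a conjunction of fewer than $2^K$ instances. The extension $\sigma\sigma_i$ can fail an instance only if the formula substituted for $x$ has history $e_i$ and $\mathcal A$ accepts $e_i$. If $n$ is not blocked, choose $i$ with $e_i$ rejected. If $n$ is blocked, then $n\ge2^K$, and each instance excludes at most one $i$. In both cases some $\sigma\sigma_i$ passes, and Proposition~\ref{prop:basic}(c) applies.
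\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Let $L\in\mathrm{2NEXPTIME}$. Padding its words to doubly exponential length gives a language in NP, which reduces to 3SAT in logarithmic space. So an input $w$ determines a 3CNF formula $\theta$ that is satisfiable iff $w\in L$. It has $N\le2^{2^{\mathrm{poly}(|w|)}}$ variables, and its clauses can be enumerated in space $2^{\mathrm{poly}(|w|)}$. Choose $S=2^{p(|w|)}$, for a polynomial $p$, so that $S$ exceeds both this space bound and $|w|$, and $P_N^3<2^S$.

Call a pair $(\mu,a)$ with $0\le a<\mu<2^S$ \emph{valid} if some clause of $\theta$ has all its primes dividing $\mu$ and is false under $\alpha(a)$. Then $\alpha(t)$ falsifies $\theta$ iff $t\equiv a\pmod\mu$ for some valid pair.

Validity is decidable in space $O(S)$. By tape compression, it is decided by a fixed deterministic one-tape machine $V$ that works on exactly $S$ cells. Initially these cells hold $w$, $\mu$, and $a$ on three tracks, with the two end cells marked.

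A row has three tracks of length $S$: a number $\mu$, a counter $\kappa$, and a configuration of $V$. Numbers are written in binary, least significant bit first.
\begin{itemize}
\item $\mathit{First}$ checks that $\kappa<\mu$ and that the third track is the initial configuration of $V$ on $w,\mu,\kappa$.
\item $\mathit{Next}$ checks that $\mu$ is unchanged, that $\kappa$ becomes $\kappa-1$ if positive and $\mu-1$ otherwise, and that $V$ makes one move. A halting configuration is copied.
\item $\mathit{Last}$ checks that $\kappa=0$ and that $V$ is not in its rejecting state.
\end{itemize}
Comparison and decrement of aligned binary numbers, and the moves of $V$, are checked by fixed DFAs. Only the test for $w$ depends on the input, and it needs $O(|w|)$ states. So the row system is computable in polynomial time.

A table of height $t$ exists iff there is a pair $(\mu,a)$ with $t\equiv a\pmod\mu$ that $V$ has not rejected within $t$ steps. If $\theta$ is unsatisfiable, every $t$ has a valid pair of this kind, and hence a table. If $\theta$ is satisfiable, choose $t$ such that $\alpha(t)$ satisfies $\theta$ and $t$ exceeds the running time of $V$ on all pairs. Every pair with $t\equiv a\pmod\mu$ is then invalid and is rejected in time. So there is no table of height $t$.
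\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rowtemp}]
A \emph{tile} consists of two symbols $d,d'\in\Delta$ and one state of each of $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$. Its \emph{successor states} are those reached from these three states on $d$, $(d,d')$, and $d'$, respectively. The number $g$ of tiles is polynomial.

A table $r_0,\dots,r_t$ gives a $t\times S$ grid of tiles. Cell $(j,c)$ holds the $c$-th symbols of $r_{j-1}$ and $r_j$, and the states that the three DFAs reach on the earlier columns of these rows. A grid arises in this way iff the following conditions hold.
\begin{itemize}
\item Tiles in the first column carry the initial states. Every other tile carries the successor states of its left neighbour.
\item Below the first row, the symbol $d$ of a tile is the symbol $d'$ of the tile above it.
\item In the last column, the successor state for $\mathit{Next}$ is final in every row, the one for $\mathit{First}$ is final in the first row, and the one for $\mathit{Last}$ is final in the last row.
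\end{itemize}
Call a triple (row, column, tile) a \emph{placement}. Each condition forbids certain single placements, or certain pairs of placements in adjacent cells.

Let $W:=gS$. Identify the positions of a word of length $tW$ with the placements, in lexicographic order. We use two automata, both of which accept only words whose length is divisible by $W$.
\begin{itemize}
\item $\mathcal A_1$ accepts a word iff its $1$s are exactly the $g$ placements of one cell.
\item $\mathcal A_2$ accepts the pairs $(e_i,e_j)$ such that $\{i,j\}$ is forbidden, where $i=j$ is allowed.
\end{itemize}
They count tiles and columns. In addition, $\mathcal A_2$ records the tiles and columns of the two marked positions, whether these lie in the same row or in consecutive rows, and whether they lie in the first or last row. Both are succinct NFAs constructible in polynomial time. Our template is the merge of
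\[
[\mathcal A_1\Rightarrow x],\qquad[\mathcal A_2\Rightarrow\neg x_1\vee\neg x_2],\qquad\G(\neg z).
\]

The last component excludes the constant $1$ and admits every $\Or_I$. If $W$ does not divide $n$, the other components impose no condition, so $n$ is not blocked.

Let $n=tW$. By Lemma~\ref{lem:prog}, $\Or_I$ is a default iff $I$ contains a placement for every cell and includes no forbidden single placement or pair. The placements of a correct grid form such a set. Conversely, choosing one placement per cell from such a set gives a correct grid. So $n$ is blocked iff there is no table of height $t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barcel\'o et al.(2023)]{BFM23}
P.~Barcel\'o, D.~Figueira, and R.~Morvan. Separating automatic relations. In \emph{MFCS}, 2023.

\bibitem[Bauer et al.(2013)]{BKV13}
A.~Bauer, J.-C.~K\"uster, and G.~Vegliach. From propositional to first-order monitoring. In \emph{RV}, 2013.

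\bibitem[Brunello et al.(2026)]{BGMS26}
A.~Brunello, L.~Geatti, A.~Montanari, and N.~Saccomanno. Automata-less monitoring via trace-checking. In \emph{AAAI}, 2026. Extended version on arXiv, November 2025.

\bibitem[Chang et al.(1992)]{CMP92}
E.~Chang, Z.~Manna, and A.~Pnueli. Characterization of temporal property classes. In \emph{ICALP}, 1992.

\bibitem[Cuvelier and Morvan(2026)]{CM26}
A.~Cuvelier and R.~Morvan. A dichotomy theorem for homomorphism problems on automatic structures. arXiv:2602.18238, 2026.

\bibitem[De Giacomo et al.(2022)]{DDMM22}
G.~De Giacomo, R.~De Masellis, F.~M.~Maggi, and M.~Montali. Monitoring constraints and metaconstraints with temporal logics on finite traces. \emph{ACM Transactions on Software Engineering and Methodology}, 31(4), 2022.

\bibitem[De Giacomo et al.(2020)]{DDFR20}
G.~De Giacomo, A.~Di Stasio, F.~Fuggitti, and S.~Rubin. Pure-past linear temporal and dynamic logic on finite traces. In \emph{IJCAI}, 2020.

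\bibitem[Dwyer et al.(1999)]{DAC99}
M.~B.~Dwyer, G.~S.~Avrunin, and J.~C.~Corbett. Patterns in property specifications for finite-state verification. In \emph{ICSE}, 1999.

\bibitem[Gawrychowski et al.(2020)]{GLRSS20}
P.~Gawrychowski, M.~Lange, N.~Rampersad, J.~Shallit, and M.~Szyku{\l}a. Existential length universality. In \emph{STACS}, 2020.

\bibitem[Haase(2014)]{Haa14}
C.~Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. In \emph{CSL-LICS}, 2014.

\bibitem[Jeavons et al.(1997)]{JCG97}
P.~Jeavons, D.~Cohen, and M.~Gyssens. Closure properties of constraints. \emph{Journal of the ACM}, 44(4), 1997.

\bibitem[Kamp(1968)]{Kam68}
H.~Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, UCLA, 1968.

\bibitem[Kupferman and Vardi(2001)]{KV01}
O.~Kupferman and M.~Y.~Vardi. Model checking of safety properties. \emph{Formal Methods in System Design}, 19(3), 2001.

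\bibitem[Nair(1982)]{Nai82}
M.~Nair. On Chebyshev-type inequalities for primes. \emph{American Mathematical Monthly}, 89(2), 1982.

\bibitem[Schaefer(1978)]{Sch78}
T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Stockmeyer(1976)]{Sto76}
L.~J.~Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1), 1976.

\bibitem[Stockmeyer and Meyer(1973)]{SM73}
L.~J.~Stockmeyer and A.~R.~Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem[Winkler et al.(2026)]{WKMM26}
S.~Winkler, T.~Klassen, S.~McIlraith, and M.~Montali. Progression- vs automata-based anticipatory monitoring of LTL over finite traces. arXiv:2609.32912, 2026.

\bibitem[Wonham and Ramadge(1988)]{WR88}
W.~M.~Wonham and P.~J.~Ramadge. Modular supervisory control of discrete-event systems. \emph{Mathematics of Control, Signals and Systems}, 1(1), 1988.

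\bibitem[Wrathall(1976)]{Wra76}
C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1), 1976.

\end{thebibliography}

\end{document}
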